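# Infinite horizon problems with higher-order state constraints on tame sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control problems in which an output must remain in a closed set $Q$ that is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. One derivative of each output component, of any prescribed order, is an unbounded control. The cost is convex in the control, with growth of power $p>1$. There may be further unconstrained states, which need not be controllable. Under growth conditions on the data and a lower bound on the discount rate, we prove that the value function is the unique lower semicontinuous solution, in an explicit growth class, of a stratified Hamilton–Jacobi–Bellman system with finitely many junction conditions at each state. No pointing condition and no local controllability on the strata are assumed. The main tool is a replacement theorem: every Sobolev curve in $Q$ can be replaced by a definable curve in $Q$ of uniformly bounded complexity, with the same end jets, whose highest derivative is dominated by the maximal function of the original one. In particular, chattering between strata does not lower the optimal cost.

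**Keywords.** State constraints, infinite horizon, stratified HJB equations, chattering, o-minimal structures.

## 1 Introduction

We consider control systems in which an output $q=(q_1,\dots,q_n)$ is driven through its highest derivatives:
$$
q_j^{(k_j)}=w_j\quad(1\le j\le n),\qquad \dot\eta=b_0(y)+b_1(y)u,\qquad u=(w,\tilde w). \tag{1}
$$
The state $y$ consists of $\eta\in\mathbb R^d$ and the derivatives of each $q_j$ of order less than $k_j$. Given a closed set $Q\subset\mathbb R^n$, the value function is
$$
v(x)=\inf\Big\{\int_0^\infty e^{-\lambda t}\ell(y,u)\,dt\ :\ y(0)=x,\ q(t)\in Q\ \text{ for all }t\ge0\Big\}. \tag{2}
$$
When all $k_j=2$, this describes a mechanical system moving among obstacles. In general, (1) is the local normal form of a control-affine system whose constrained output has a vector relative degree [17]. Our aim is to identify $v$ by local conditions of Hamilton–Jacobi–Bellman (HJB) type.

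The classical uniqueness theorems require a velocity pointing strictly into the constraint [21] or strictly out of it [14]. Both conditions fail when all $k_j\ge2$, since at a boundary state with $\dot q=0$ no control moves $q$ to first order. The alternatives in [9] and [15] concern, respectively, driftless systems with a bracket condition and convex constraints. One can also recover the epigraph of the value function from an auxiliary unconstrained problem [3]. For control on the acceleration, [1, 2] analyze the value function in smooth domains, intervals and convex polygons. Already there it is discontinuous and takes the value $+\infty$.

Hermosilla and Zidani [16], motivated by mechanical systems and by sets with junctions, proposed to stratify the constraint and impose a subsolution inequality on each stratum. The obstacle to uniqueness is then *chattering*: a trajectory may change stratum infinitely often in finite time. They handle it by a controllability hypothesis on the strata, and they point out that this hypothesis fails for their double integrator example. The theory of Barles and Chasseigne [4] uses controllability normal to the strata, which also fails for constraints of higher order.

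Chattering does occur along optimal trajectories, even for one scalar constraint of order three [20]. It is regularized in [7, Theorem 3] when the contact times accumulate only at the final time and a local attainability condition holds in the interior of the constraint.

We treat all orders $k_j$ and all closed definable sets $Q$, when $w$ is unbounded and the cost is coercive. The set $Q$ may have cusps, branches or empty interior. Theorem 2.1 characterizes $v$ by the stratified inequalities of [16], completed by junction conditions that depend only on the stratification, the orders and the growth exponent. We do not treat hard bounds on $w$ or constraints on the derivatives of $q$. Example 2.4 shows that these can force chattering.

The proof rests on Theorem 2.2, which replaces an arbitrary curve in $Q$ by one with a uniformly bounded number of switches. For first order and the supremum norm, this is essentially the theorem of Kurdyka and Orro on the inner distance [18]. Related results of higher order concern linear equations with definable coefficients [6, 12], or approximation in the uniform norm [13]. We know of no earlier result that controls higher derivatives inside an arbitrary definable target.

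Section 2 states the hypotheses and results. Section 3 collects properties of $v$. Section 4 proves the replacement theorem, and Section 5 proves the characterization.

## 2 Setting of the problem and main results

### 2.1 Notation

Fix positive integers $k=(k_1,\dots,k_n)$ and put $\bar k=\max k_j$. For a curve $q$, write
$$
Jq=(q_j^{(l)})_{1\le j\le n,\ 0\le l<k_j},\qquad q^{(k)}=(q_j^{(k_j)})_{1\le j\le n}.
$$
The values of $Jq$ are called *jets*, and $\xi^0\in\mathbb R^n$ is the position part of a jet $\xi$. We write $q\in W^{k,p}(a,b)$ if $Jq$ is absolutely continuous on $[a,b]$ and $q^{(k)}\in L^p$. The space of polynomial curves $P$ with $\deg P_j\le k_j$ is denoted by $\mathcal P$.

We use the maximum norm $|\cdot|$ and the dilations $D_r=\operatorname{diag}(r^{k_1},\dots,r^{k_n})$. For $q,q'\in X\subset\mathbb R^n$, set
$$
\delta_r^X(q,q')=\inf\{\operatorname{diam}(D_r^{-1}S):\ S\subset X\text{ connected},\ q,q'\in S\}\in[0,\infty].
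$$
This satisfies the triangle inequality, and changes by a bounded factor when $r$ does. The maximal function of $g\ge0$ is
$$
g^*(t)=\sup_{R>0}\frac1{2R}\int_{t-R}^{t+R}g .
$$

*Definable* refers to a fixed polynomially bounded o-minimal expansion of the real field [11]. The reader may substitute "semialgebraic" or "globally subanalytic". A *definable family* of sets or maps is the family of fibres of one definable set over a finite-dimensional parameter. In the semialgebraic case, its members have bounded complexity.

The proximal subdifferential is denoted by $\partial_P$. Thus $\zeta\in\partial_P\varphi(x)$ if $\varphi(x)$ is finite and, for some $\sigma$ and all $x'$ near $x$,
$$
\varphi(x')\ge\varphi(x)+\langle\zeta,x'-x\rangle-\sigma\langle x'-x,x'-x\rangle. \tag{3}
$$

### 2.2 Stratified systems and hypotheses

States are pairs $x=(\xi,\eta)$, and the constraint set is $\mathcal K=\{x:\xi^0\in Q\}$. Controls are locally $L^p$ functions with values in $\mathcal A=\mathbb R^n\times B$, where $B$ is a closed convex subset of a Euclidean space and $0\in B$. The variables $\eta$ and $\tilde w$ may be absent. We write (1) as $\dot y=f(y,u)=f_0(y)+f_1(y)u$ and assume the following.

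**$(H_f)$** The maps $b_0,b_1$ are locally Lipschitz and $b_1$ is bounded. For some norm and some $c_f,C\ge0$, we have $\|f_0(x)\|\le c_f\|x\|+C$.

**$(H_\ell)$** The cost $\ell$ is continuous and convex in $u$. For some $p\in(1,\infty)$ and $c_\ell,C>0$,
$$
c_\ell|u|^p-C\le\ell(x,u)\le C(1+|x|^p+|u|^p).
$$

**$(H_Q)$** The set $Q$ is nonempty, closed and definable.

Fix a finite partition of $Q$ into definable $C^{\bar k+1}$ submanifolds $M_i$ that is *adapted to $k$*. This means that each $M_i$ is locally a graph $q_j=\psi_j(q_F)$, $j\notin F$, over a set $F$ of free coordinates, where $\psi_j$ involves only those $q_l$ with $k_l\ge k_j$. The condition is automatic if all the orders are equal. In general, a $C^{\bar k+1}$ cell decomposition is adapted once the coordinates are listed by decreasing order. So this places no restriction on $Q$.

Let $\mathcal M_i$ be the set of states whose jet is that of a $C^{\bar k}$ curve in $M_i$. Differentiating $q_j=\psi_j(q_F)$ up to $k_j$ times gives relations
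$$
\xi_{F^c}=\Psi(\xi_F),\qquad w_{F^c}=\Theta(\xi_F,w_F). \tag{4}
$$
Here $\Psi$ is $C^2$, and $\Theta$ is $C^1$ and affine in $w_F$. The first relation describes $\mathcal M_i$ locally, so $\mathcal M_i$ is a manifold with coordinates $(\xi_F,\eta)$. The second describes the tangent controls
$$
\mathcal A_i(x)=\{u\in\mathcal A: f(x,u)\in T_x\mathcal M_i\}.
$$
Nothing is assumed about their behaviour near the boundary of $M_i$. The Hamiltonians are
$$
H(x,\zeta)=\max_{u\in\mathcal A}\{-\langle\zeta,f(x,u)\rangle-\ell(x,u)\},\qquad
H_i(x,\zeta)=\max_{u\in\mathcal A_i(x)}\{-\langle\zeta,f(x,u)\rangle-\ell(x,u)\}.
$$
By coercivity the maxima are attained and $H$ is continuous.

**Definition 2.1.** Let $\xi^0\in\overline{M_i}\setminus M_i$. An *incoming arc* from $M_i$ to $\xi$ is a definable curve $\gamma\in W^{k,p}(-t_0,0)$, for some $t_0>0$, with $\gamma(t)\in M_i$ for $t<0$ and $J\gamma(0)=\xi$. Two incoming arcs are equivalent if
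$$
\delta^{M_i}_{|t|}(\gamma(t),\gamma'(t))=o(|t|^{-1/p})\qquad(t\uparrow0).
$$
An equivalence class is called an *entrance*.

By Lemma 4.2, the number of entrances is bounded independently of $\xi$. Choose one arc in each entrance, in any way, and call the resulting finite set $\mathcal E_i(\xi)$.

**Example 2.1.** Let all $k_j=2$, and let $Q$ be the closure of a definable domain $\Omega$ with $C^3$ boundary and outer normal $\nu$. Take the strata $\Omega$ and $\partial\Omega$, and a jet $(q_0,\dot q_0)$ with $q_0\in\partial\Omega$. There is no entrance if $\langle\dot q_0,\nu\rangle<0$. Otherwise $\gamma(t)=q_0+t\dot q_0-Lt^2\nu$ is incoming for large $L$. It represents the only entrance, because nearby points of $\Omega$ are joined in $\Omega$ by paths of diameter comparable to their distance.

**Example 2.2.** Let $k=(2,2)$ and $Q=\{q_2=|q_1|^{3/2}\}$, stratified by the origin and the two branches. A jet at the origin with nonzero horizontal velocity has an entrance exactly when $p<2$. Thus the growth of the cost decides whether information crosses this junction at nonzero speed.

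### 2.3 Main results

A *rest state* is a state in $\mathcal K$ whose jet is that of a constant curve. Let $\mathcal C$ be the class of lower semicontinuous (l.s.c.) functions $\varphi$ with values in $\mathbb R\cup\{+\infty\}$ that are bounded below, equal $+\infty$ outside $\mathcal K$, and satisfy $\varphi(x)\le C_\varphi(1+|x|^p)$ at rest states. Let $\varphi_i$ equal $\varphi$ on $\mathcal M_i$ and $+\infty$ elsewhere.

**Theorem 2.1.** *Assume $(H_f)$, $(H_\ell)$, $(H_Q)$ and $\lambda>pc_f$. Then $v$ is the only function $\varphi\in\mathcal C$ satisfying*
$$
\lambda\varphi(x)+H(x,\zeta)\ge0\qquad\text{for }x\in\mathcal K,\ \zeta\in\partial_P\varphi(x), \tag{5}
$$
*and, for every $i$,*
$$
\lambda\varphi(x)+H_i(x,\zeta)\le0\qquad\text{for }x\in\mathcal M_i,\ \zeta\in\partial_P\varphi_i(x), \tag{6}
$$
$$
\liminf_{t\uparrow0,\ \eta'\to\eta}\varphi(J\gamma(t),\eta')\le\varphi(\xi,\eta)\qquad\text{for }\xi^0\in\overline{M_i}\setminus M_i,\ \gamma\in\mathcal E_i(\xi),\ \eta\in\mathbb R^d. \tag{7}
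$$
*More precisely, for $\varphi\in\mathcal C$, condition (5) implies $\varphi\ge v$, and conditions (6)–(7) imply $\varphi\le v$.*

*Moreover, the infimum in (2) is unchanged if $q$ is required to change stratum only finitely many times on $[0,\infty)$.*

**Theorem 2.2.** *Let $X\subset\mathbb R^n$ be definable, not necessarily closed. There are a constant $C$ and a definable family $\mathcal Z$ of curves, depending only on $X$ and $k$, with the following property.*

*Let $1<p\le\infty$, let $q\in W^{k,p}(a,b)$ take values in $X$, and let $c\in\mathbb R^n$. Put $g=|q^{(k)}-c|\mathbf 1_{[a,b]}$. Then some $z\in\mathcal Z\cap W^{k,p}(a,b)$ takes values in $X$ and satisfies*
$$
Jz(a)=Jq(a),\qquad Jz(b)=Jq(b),\qquad |z^{(k)}-c|\le Cg^*\quad\text{a.e. on }[a,b].
$$

We say that a curve has at most $m$ *switches* if removing at most $m$ times leaves intervals on each of which it stays in one stratum.

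**Corollary 2.1.** *Assume $(H_Q)$ and let $1<p\le\infty$. Let $q\in W^{k,p}(a,b)$ take values in $Q$, and let $c(\cdot)$ be a step function with $m$ steps. There is a definable $z\in W^{k,p}(a,b)$ in $Q$, with the same end jets and at most $Cm$ switches, such that*
$$
\|z^{(k)}-q^{(k)}\|_{L^p}\le C\|q^{(k)}-c\|_{L^p}.
$$
*The constant depends only on the stratified set $Q$, on $k$ and on $p$. In particular, for $p<\infty$, definable curves are dense among the $W^{k,p}$ curves in $Q$ with given end jets.*

**Comments.** If $b_0$ is bounded, every $\lambda>0$ is allowed. Indeed, a chain of integrators is nilpotent, so a suitable norm makes $c_f$ arbitrarily small.

Condition (7) is a trace condition of the kind used in [5, 14]. It is automatic for functions continuous on $\mathcal K$, but cannot be omitted in general.

**Example 2.3.** Take $\dot q=w$ and $Q=\mathbb R$, with strata $(-\infty,0)$, $\{0\}$ and $(0,\infty)$. Let $\ell=w^2+\min\{1,(1+q)_+\}$. The value function is continuous, and moving slowly to the left shows that $v(0)<1/\lambda$. Put $\varphi=v$ on $(-\infty,0]$ and $\varphi=1/\lambda$ on $(0,\infty)$.

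Then $\varphi\in\mathcal C$, $\varphi\ne v$, and (6) holds. Inequality (5) is immediate for $q>0$. For $q\le0$ there is an optimal trajectory staying in $(-\infty,0]$, and (5) follows as in Proposition 5.1. The example also works with $|w|\le1$. So the inequalities in Theorem 2.1 of the preprint version of [16] need a supplement of this kind as well.

Under hard control bounds, trajectories with finitely many switches may not exist at all.

**Example 2.4.** On $\mathbb C=\mathbb R^2$, with the maximum norm, let $V(z)=-(2+\mathrm i)z/|z|^{1/2}$ and $V(0)=0$. Nonzero solutions of $\dot z=V(z)$ have bounded acceleration and reach $0$ in finite time, after infinitely many turns.

The graph $S$ of $V$ is semialgebraic and is not $C^1$ over the diagonals. A definable planar set containing the tail of such a spiral contains a punctured neighbourhood of $0$. Hence $(z,\dot z)$ switches infinitely often for every finite definable $C^1$ stratification of $S$.

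Now take outputs $(z,z',e)\in\mathbb C^2\times\mathbb R$ of orders $(2,1,1)$, the constraint $Q=S\times\{0\}$, and the compact convex control set
$$
\{|w_z-w_{z'}|\le w_e\le1,\ |w_z|\le R\},
$$
with $R$ large. From a state with $\dot z=z'=V(z)\ne0$, the spiral is the only admissible motion.

## 3 Properties of the value function

Throughout Sections 3 and 5, the hypotheses of Theorem 2.1 are in force. Adding a constant $c$ to $\ell$ shifts $v$ and all solutions by $c/\lambda$. We may therefore assume $\ell\ge1+c_\ell|u|^p$.

### 3.1 Existence of optimal controls and lower semicontinuity

Gronwall's lemma gives
$$
\|y(t)\|\le e^{c_ft}\|x\|+C\int_0^te^{c_f(t-s)}(1+|u(s)|)\,ds.
$$
Multiply by $e^{-\lambda t/p}$ and apply Young's convolution inequality. Since $\lambda>pc_f$,
$$
\int_0^\infty e^{-\lambda t}|y|^p\,dt\le C\Big(1+|x|^p+\int_0^\infty e^{-\lambda t}|u|^p\,dt\Big). \tag{8}
$$

**Proposition 3.1.** *The function $v$ belongs to $\mathcal C$, and the infimum in (2) is attained when it is finite.*

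*Proof.* At a rest state the control $u=0$ is admissible. By (8), it costs at most $C(1+|x|^p)$.

Let $x_j\to x$, and let $u_j$ be admissible from $x_j$ with bounded costs. On each compact interval, $u_j$ is bounded in $L^p$, and $y_j$ is bounded and equicontinuous. Along a subsequence, $u_j\rightharpoonup u$ in $L^p_{\rm loc}$ and $y_j\to y$ locally uniformly. The limit is admissible from $x$, because $f$ is affine in $u$, $\mathcal A$ is closed and convex, and $\mathcal K$ is closed. Since $\ell$ is nonnegative, continuous and convex in $u$, the cost of the limit is at most the lower limit of the costs. This proves both attainment and lower semicontinuity. ∎

### 3.2 Dynamic programming and its consequences

Following [16], we call $\varphi$ *strongly increasing* if
$$
e^{-\lambda a}\varphi(y(a))\le\int_a^be^{-\lambda t}\ell(y,u)\,dt+e^{-\lambda b}\varphi(y(b)) \tag{9}
$$
for every trajectory in $\mathcal K$ on a compact interval $[a,b]$. By dynamic programming, $v$ is strongly increasing, with equality along optimal trajectories. Inequality (9) is preserved by concatenation.

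**Lemma 3.1.** *Let $(y_j,u_j)$ and $(y,u)$ solve (1) on $[a,b]$. Suppose that $u_j\to u$ in $L^p$ and $y_j(t_j)-y(t_j)\to0$ for some $t_j\in[a,b]$. Then $y_j\to y$ uniformly and $\ell(y_j,u_j)\to\ell(y,u)$ in $L^1$.*

*Suppose also that $\varphi\in\mathcal C$, $t_j\to b$ and $\liminf\varphi(y_j(t_j))\le\varphi(y(b))$. If each $(y_j,u_j)$ satisfies (9) on $[a,t_j]$, then $(y,u)$ satisfies (9) on $[a,b]$.*

*Proof.* The convergences follow from Gronwall's lemma, $(H_\ell)$ and Vitali's theorem. Pass to the lower limit in (9), using lower semicontinuity at $y(a)$. ∎

**Lemma 3.2.** *Let $(y,u)$ be admissible with finite cost, and let $\varepsilon>0$. There are $T$ and a trajectory $(\hat y,\hat u)$ in $\mathcal K$ on $[0,T+1]$, equal to $(y,u)$ on $[0,T]$, such that $\hat y(T+1)$ is a rest state and*
$$
\int_T^{T+1}e^{-\lambda t}\ell(\hat y,\hat u)\,dt+e^{-\lambda T}\big(1+|\hat y(T+1)|^p\big)\le\varepsilon.
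$$

*Proof.* We brake along the path of $q$. Let $\chi(t)=\int_0^t(1-s^{\bar k})^{\bar k}ds$. For $t\in[0,1]$, use the output $\hat q(T+t)=q(T+\chi(t))$ and $\tilde w=0$. This output stays in $Q$, has the correct jet at $T$, and ends at rest.

The only term of $\hat q_j^{(k_j)}$ containing $w_j$ is $w_j(T+\chi)(\chi')^{k_j}$, and $(\chi')^{pk_j}\le\chi'$. Hence the quantity to be estimated is at most
$$
Ce^{-\lambda T}\Big(1+|y(T)|^p+\int_T^{T+1}|u|^p\Big).
$$
By (8) this is integrable in $T$, so it takes arbitrarily small values. ∎

**Proposition 3.2.** *If $\varphi\in\mathcal C$ is strongly increasing, then $\varphi\le v$.*

*Proof.* Suppose $v(x)<\infty$, and apply Lemma 3.2 to an optimal trajectory. Inequality (9) on $[0,T+1]$ and the bound at rest states give $\varphi(x)\le v(x)+C\varepsilon$. ∎

## 4 Curves in definable sets

In this section, "bounded" and the constants $C,N$ refer to bounds depending only on $k$ and on the definable sets or families under discussion. They never depend on the member of a family.

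### 4.1 Background in o-minimal geometry

We use $C^r$ cell decomposition, definable choice and triangulation [10, 11], together with the following facts.

**(O1)** The members of a definable family have boundedly many connected components, and lying in the same component is a definable relation [10].

**(O2)** (Hardt triviality [10, Ch. 9].) The parameter set of a definable family has a finite definable partition such that, over each piece, the family is definably homeomorphic to a product, compatibly with the projection.

**(O3)** As $t\downarrow0$, a definable function is eventually zero or is asymptotic to $ct^r$, with $c\ne0$ and $r\in\mathbb R$ [11, §4].

**(O4)** (Yomdin–Gromov parametrization [19, §5].) Fix $r$ and a definable family of subsets of $(-1,1)^n$ of dimension at most one. Each member is the union of the images of boundedly many maps from $(0,1)$ with bounded $C^r$ norm. These maps depend definably on the parameter.

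Estimates of the next kind are well known. We include a proof.

**Lemma 4.1.** *For each member $h:\mathbb R\to\mathbb R$ of a definable family, there is a nonempty set $\Sigma_h$ of boundedly many points with the following property. On each complementary interval, $h$ is $C^{\bar k}$, has constant sign (possibly zero), and satisfies*
$$
|h^{(l)}(t)|\le C|h(t)|\operatorname{dist}(t,\Sigma_h)^{-l},\qquad 1\le l\le\bar k.
$$

*Proof.* It suffices to treat $l=1$ and apply the result to the successive derivatives. Choose $\Sigma_h\ni0$ definably so that, on each complementary interval, $h$ is $C^2$ and $h$, $h'$, $hh''-h'^2$ have constant sign. Where $h\ne0$, the function $|h'/h|$ is then monotone.

Suppose that the estimate fails. For every $L>0$, choose definably $h$ and $t$ with $|h'(t)/h(t)|\operatorname{dist}(t,\Sigma_h)\ge2L$. Put $t'=t\pm\frac12\operatorname{dist}(t,\Sigma_h)$, on a side where $|h'/h|$ is at least its value at $t$. The larger of $h(t)/h(t')$ and its reciprocal is a definable function of $L$, and it is at least $e^L$. This contradicts polynomial boundedness. ∎

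**Lemma 4.2.** *The number of entrances from $M_i$ to $\xi$ is bounded independently of $\xi$.*

*Proof.* Let $N$ bound the number of components of the intersection of $M_i$ with a box parallel to the axes. Suppose that $N+1$ incoming arcs are pairwise inequivalent. The function $\delta^{M_i}$ is definable by (O1), since it can be computed using components in such boxes. By (O3), there is $c>0$ such that the mutual $\delta^{M_i}_{|t|}$-distances of the arcs exceed $c|t|^{-1/p}$ for small $|t|$.

Let $P\in\mathcal P$ satisfy $JP(0)=\xi$ and $P^{(k)}=0$. By Taylor's formula and Hölder's inequality, each arc satisfies
$$
|D_{|t|}^{-1}(\gamma(t)-P(t))|=o(|t|^{-1/p}). \tag{10}
$$
For small $|t|$, all the points $\gamma(t)$ therefore lie in a box of rescaled diameter less than $c|t|^{-1/p}$. They lie in distinct components of its intersection with $M_i$, a contradiction. ∎

### 4.2 Model arcs and transfers

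Fix a nonempty definable set $X$ and write $\delta_r=\delta_r^X$. We first construct boundedly many arcs that shadow every curve close to a given polynomial.

**Lemma 4.3.** *There are $N$, $C$ and a definable family $\mathcal G$ with the following property. Let $s\in\mathbb R$, $P\in\mathcal P$ and $\varepsilon>0$, and put*
$$
\rho(t,q)=|D_{|t-s|}^{-1}(q-P(t))|\qquad(t\ne s).
$$
*There are curves $\gamma_1,\dots,\gamma_N:\mathbb R\to X$ in $\mathcal G$ and a set $\Sigma\ni s$ of at most $N$ points such that, with $a_j(t)=\rho(t,\gamma_j(t))$, the following hold.*

*(a) On each component of $\mathbb R\setminus\Sigma$, the curves $\gamma_j$ are $C^{\bar k}$, the differences $a_j-a_{j'}$ have constant sign, and*
$$
|(\gamma_j-P)_i^{(l)}(t)|\le Ca_j(t)\,|t-s|^{k_i}\operatorname{dist}(t,\Sigma)^{-l},\qquad 0\le l\le k_i .
$$

*(b) Let $W$ be a compact interval with $\operatorname{dist}(W,\Sigma)\ge|W|>0$. Let $q:W\to X$ be continuous, with $\rho(t,q(t))\le A$ on $W$ and $A\ge\varepsilon$. Then there is one index $j$ such that*
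$$
a_j(t)+\delta_{|t-s|}(q(t),\gamma_j(t))\le CA\qquad\text{for all }t\in W.
$$

*Proof.* Apply (O2) to the sets $E_{t,R}=\{q\in X:\rho(t,q)\le R\}$, with parameters $(s,P,\varepsilon,t,R)$, where $t\ne s$ and $R>0$. Refine the partition to a cell decomposition in this order of the variables.

For fixed $(s,P,\varepsilon)$, the time axis is cut into boundedly many points and open intervals. Over each such interval $T$, the half-strip $R>0$ is cut into boundedly many bands by continuous functions
$$
0=R_0<R_1<\dots<R_m<R_{m+1}=\infty.
$$
Over each band there is a trivialization $h(t,R,\cdot):E_0\to E_{t,R}$, where $E_0$ comes from a fixed finite list of definable sets. Fix a point $e$ in each component of each such $E_0$.

For the band between $R_l$ and $R_{l+1}$, put
$$
R_l^\circ=\min\{(R_l+R_{l+1})/2,\ R_l+\varepsilon\}.
$$
The curves $\gamma_j$ are the maps $t\mapsto h(t,R_l^\circ(t),e)$, extended outside $T$ by a fixed point of $X$. Let $\Sigma$ contain $s$, the cut points, and the sets given by Lemma 4.1 for $R_1,\dots,R_m$, for $a_j-a_{j'}$ and for the components of $\gamma_j-P$. Here functions are extended by $1$ where they are undefined. This gives (a).

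For (b), note that $W$ lies in one interval $T$. By Lemma 4.1, each $\log R_l$, $1\le l\le m$, varies by at most $C$ on $W$. Hence some $R\in[A,e^{mC+1}A]$ is not a value of any $R_l$ on $W$. The segment $W\times\{R\}$ then lies in one band.

By continuity, $h(t,R,\cdot)^{-1}(q(t))$ stays in one component of $E_0$. Let $e$ be its chosen point. Then $q(t)$ is connected to $h(t,R,e)$ within $E_{t,R}$. Moving the second argument from $R$ to $R_l^\circ(t)\le R+\varepsilon$ connects this point to the corresponding $\gamma_j(t)$ within $E_{t,2R}$. This proves (b). ∎

The next lemma passes from one arc to another without leaving $X$.

**Lemma 4.4.** *For every definable family $\mathcal G$ of curves in $X$, there are $C$ and a definable family $\mathcal G'$ with the following property. Let $W$ be a compact interval of length $r>0$. Suppose that $\gamma,\gamma'\in\mathcal G$, $P\in\mathcal P$ and $A>0$ satisfy*
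$$
|D_r^{-1}(\gamma(t)-P(t))|\le A,\qquad\delta_r(\gamma(t),\gamma'(t))\le A\qquad(t\in W).
$$
*Then there are $\alpha<\beta$ in $W$, near which $\gamma,\gamma'$ are $C^{\bar k}$, and a $C^{\bar k}$ curve $\omega:[\alpha,\beta]\to X$ in $\mathcal G'$, such that*
$$
J\omega(\alpha)=J\gamma(\alpha),\qquad J\omega(\beta)=J\gamma'(\beta),\qquad|\omega^{(k)}-P^{(k)}|\le CA.
$$

*Proof.* Apply the map $q\mapsto(4A)^{-1}D_r^{-1}(q-P(t))$ and rescale $W$ to $[0,1]$. The set $X$ becomes a moving set $X_t$, and $\gamma(t),\gamma'(t)$ lie in one component of $X_t\cap(-1,1)^n$. All these objects belong to fixed definable families. It suffices to find a transfer with bounded $C^{\bar k}$ norm in these coordinates. To *shrink* the time interval will mean to pass to an open subinterval whose length is bounded below.

*Step 1: paths at a fixed time.* By (O2) and triangulation, two points in one component of a member of a definable family are joined in that member by a path from a fixed definable family. We can therefore choose definably a compact connected set $Y_t\subset X_t\cap(-1,1)^n$, of dimension at most one, containing $\gamma(t)$ and $\gamma'(t)$.

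Apply (O4) to $Y_t$ with order $\bar k+1$. The parametrizations extend continuously to $[0,1]$, with values in $Y_t$. As $Y_t$ is connected, a chain of their images joins the two points. Restricting and reparametrizing affinely, we obtain definable paths
$$
\Gamma_1(t,\cdot),\dots,\Gamma_m(t,\cdot):[0,1]\to Y_t
$$
that run end to end from $\gamma(t)$ to $\gamma'(t)$. Their derivatives in the path variable $\sigma$ are bounded up to order $\bar k+1$. Adding constant paths, we take $m$ fixed.

Take a $C^{\bar k+1}$ cell decomposition for these maps. After shrinking, the cells are separated by graphs $0=\sigma_0(t)<\sigma_1(t)<\dots<\sigma_{m'}(t)=1$. Replace each $\Gamma_l$ by the paths $\Gamma_l(t,(1-\sigma)\sigma_{j-1}(t)+\sigma\sigma_j(t))$. The preceding properties persist, $m$ remains bounded, and each path is now jointly $C^{\bar k+1}$ for $0<\sigma<1$.

*Step 2: time derivatives.* We use a device from the proof of the Yomdin–Gromov lemma; see [19]. Suppose that a $C^1$ function $h(t,\sigma)$ from a definable family is bounded, together with $\partial_\sigma h$. Given $L$, choose $\sigma(t)\in(0,1)$ definably, with $|\partial_th(t,\sigma(t))|>L$ whenever this is possible.

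The functions $\sigma(t)$ and $h(t,\sigma(t))$ are bounded, and belong to a definable family that has $L$ among its parameters. By Lemma 4.1, after shrinking, their derivatives are bounded independently of $L$. The chain rule gives $|\partial_th(t,\sigma(t))|\le C_1$, with $C_1$ independent of $L$. Taking $L=C_1$, we obtain $|\partial_th|\le C_1$ for all $\sigma$ on the shrunken interval.

Apply this to the components of $\partial_t^a\partial_\sigma^b\Gamma_l$, $a+b\le\bar k$, by induction on $a$. After boundedly many shrinkings, all derivatives of the $\Gamma_l$ up to order $\bar k+1$ are bounded. Thus the $\Gamma_l$ are $C^{\bar k}$ up to $\sigma=0$ and $\sigma=1$.

*Step 3: the transfer.* Let $[\alpha,\beta]$ be the middle third of the remaining interval, and divide it into $m$ equal parts. On the $l$-th part put $\omega(t)=\Gamma_l(t,\chi_l(t))$. Here $\chi_l$ is a rescaled copy of a fixed polynomial that increases from $0$ to $1$, with derivatives of orders $1,\dots,\bar k$ vanishing at both ends.

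Since $\Gamma_l(t,1)=\Gamma_{l+1}(t,0)$ identically in $t$, consecutive pieces agree to order $\bar k$. In the same way, $\omega$ agrees to order $\bar k$ with $\gamma$ at $\alpha$ and with $\gamma'$ at $\beta$. Its $C^{\bar k}$ norm is bounded, and it belongs to a fixed definable family. ∎

### 4.3 A covering lemma

We shall apply Lemma 4.3 to the Taylor polynomial of a given curve at each time $s$. The exceptional sets then depend on $s$ in an uncontrolled way. The following stopping-time argument shows that boundedly many centres $s$ nevertheless suffice.

Suppose that each $s\in\mathbb R$ is assigned a set $\Sigma(s)\ni s$ of at most $N$ points. A *$K$-chain* from $\alpha$ to $\beta$ consists of times $\alpha=t_0<\dots<t_m=\beta$, with $m\le K$, and centres $s_1,\dots,s_m$ such that:

- **(i)** $|t-s_j|\le K\operatorname{dist}(t,\Sigma(s_j))$ for $t\in[t_{j-1},t_j]$;
- **(ii)** for $0<j<m$, the numbers $|t_j-s_j|$ and $|t_j-s_{j+1}|$ are positive, with ratio in $[1/K,K]$.

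**Lemma 4.5.** *There is $K=K(N)$ such that, for every interval $[a,b]$, some $K$-chain runs from a point $\alpha<a$ to a point $\beta>b$.*

*Proof.* Put $\kappa=1/(6(N+1))$. Call $t$ *clear at scale $r$* if some $s$ satisfies $|t-s|\le r$ and $\operatorname{dist}(t,\Sigma(s))\ge\kappa r$. Every interval of length $r$ contains a point that is clear at all scales in $[r,3r]$. Indeed, take any $s$ in the interval, and take the midpoint of the longest piece into which $\Sigma(s)$ cuts it.

Call $I=[\alpha,\beta]$ *standard* if both endpoints are clear at scale $|I|$. By the preceding observation, $[a,b]$ lies in the interior of a standard interval. If $s$ witnesses that $\alpha$ is clear, then
$$
\kappa|I|/2\le\operatorname{dist}(t,\Sigma(s))\le|t-s|\le2|I|\qquad\text{for }|t-\alpha|\le\kappa|I|/2. \tag{11}
$$
The same holds at $\beta$. We call an interval within such a neighbourhood, equipped with this centre, a *collar*.

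Divide a standard interval $I$ into cells of length $r=\kappa|I|/16$. Discard four cells at each end. In every second remaining cell, choose a point that is clear at all scales in $[r,3r]$. Consecutive chosen points bound standard intervals, the *children* of $I$. They have lengths in $[r,3r]$ and stay at distance at least $\kappa|I|/4$ from the ends of $I$. Together with two collars, they cover $I$.

A *$K$-crossing* of $I$ is a $K$-chain from $\alpha$ to $\beta$ for which $|\alpha-s_1|$ and $|\beta-s_m|$ lie in $[|I|/K,K|I|]$. Put
$$
\nu(I)=\max_{s\in I}\#(\Sigma(s)\cap I)\in\{1,\dots,N\}.
$$
This number is monotone under inclusion. We show by induction on $\nu$ that every standard interval with $\nu(I)\le\nu$ has a $K_\nu$-crossing, where $K_\nu$ depends only on $\nu$ and $N$. The case $\nu=0$ is vacuous.

Let $\nu(I)=\nu$. Starting from $I$, pass to a child with the same value of $\nu$ for as long as this is possible.

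If the process stops at $I'$, all children of $I'$ have $K_{\nu-1}$-crossings. Joining these and two collars gives a crossing of $I'$.

If the process does not stop, the intervals shrink to a point $s$. Since $\Sigma(s)$ is finite, we have $\operatorname{dist}(t,\Sigma(s))=|t-s|$ on a sufficiently late interval $I'$. Moreover, $s$ lies in a child of $I'$. So the single centre $s$ gives a crossing of $I'$.

In both cases we have a standard interval $I'=[\alpha',\beta']\subset I$ with $\nu(I')=\nu$, and a crossing of it whose constant depends only on $K_{\nu-1}$ and $N$. If $I'=I$, we are done. Otherwise choose $s\in I'$ with $\#(\Sigma(s)\cap I')=\nu$. Since $\nu(I)=\nu$,
$$
\Sigma(s)\cap I\subset I'.
$$
Put $t_1=\alpha+\kappa|I|/8$ and $t_2=\alpha'-\kappa|I'|/8$. Then $t_1<t_2$, and for $t\in[t_1,t_2]$,
$$
\operatorname{dist}(t,\Sigma(s))\ge\min\{t-\alpha,\ \alpha'-t\}\ge\frac{|t-s|}{1+8/\kappa}.
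$$
Also $\kappa|I|/8\le|t_1-s|\le|I|$ and $\kappa|I'|/8\le|t_2-s|\le2|I'|$.

Join the collar $[\alpha,t_1]$ of $I$, the interval $[t_1,t_2]$ with centre $s$, the collar $[t_2,\alpha']$ of $I'$, and the crossing of $I'$. Continue symmetrically to $\beta$. By (11) and the last estimates, this is a crossing of $I$ whose constant depends only on $K_{\nu-1}$ and $N$. ∎

### 4.4 Proof of the replacement theorem

*Proof of Theorem 2.2.* If $g=0$ a.e., then $q$ is a polynomial and we take $z=q$. Otherwise, extend $q$ to $\mathbb R$ with continuous jet and with $q^{(k)}=c$ outside $[a,b]$. The extension need not lie in $X$. Define
$$
\varepsilon=\frac1{2(b-a)}\int g,\qquad\mu(t,r)=\varepsilon+\sup_{R\ge r}\frac1{2R}\int_{t-R}^{t+R}g.
$$
This function has three properties.

- For $t\in[a,b]$, we have $\mu(t,r)\le2g^*(t)$.
- As $r\to0$, we have $r\mu(t,r)\to0$ uniformly in $t$, by Hölder's inequality.
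- If $\Lambda\ge1$, $|t-t'|\le\Lambda r$ and $r'\ge r/\Lambda$, then $\mu(t',r')\le(1+\Lambda^2)\mu(t,r)$.

Let $P_s\in\mathcal P$ satisfy $JP_s(s)=Jq(s)$ and $P_s^{(k)}=c$. Taylor's formula gives
$$
|D_{|t-s|}^{-1}(q(t)-P_s(t))|\le2\mu(t,|t-s|). \tag{12}
$$

*Step 1: boundedly many centres.* Apply Lemma 4.3 to $(s,P_s,\varepsilon)$ for every $s$. Let $\Sigma(s)$ be its exceptional set, with $a$ and $b$ added. Take the chain given by Lemma 4.5. By (i), an interval of the chain containing $a$ has centre $a$, and likewise for $b$.

Restrict the chain to $[a,b]$, and cut each interval at its centre if the centre is interior to it. We obtain boundedly many intervals $Z$, each lying on one side of its centre $s$. For each of them write $r(t)=|t-s|$. At a common endpoint, the two values of $r$ are both zero, or are positive with bounded ratio. At $a$ and $b$, we have $r=0$.

*Step 2: local choice of an arc.* Fix $Z$ and put $\theta=1/(4K)$. For $t_0\in Z\setminus\{s\}$, let $W(t_0)$ be the closed interval of radius $\theta r(t_0)$ about $t_0$. By (i), its distance from $\Sigma(s)$ is at least $3\theta r(t_0)$. In particular it lies in $(a,b)$. By (12) and Lemma 4.3(b), some index $j$ satisfies
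$$
a_j(t)+\delta_{r(t)}(q(t),\gamma_j(t))\le C\mu(t,r(t)) \tag{13}
$$
throughout $W(t_0)$.

Cut $Z\setminus\{s\}$ into *steps* at the points where $r$ is an integer power of $1+\theta/2$. The steps can accumulate only at $s$. Label each step by an index obtained as above, with $t_0$ its endpoint nearest to $s$. Then (13) holds within distance $\theta r(\tau)/4$ of every point $\tau$ of the step.

*Step 3: boundedly many arcs.* The set $Z\setminus\{s\}$ lies in one component of $\mathbb R\setminus\Sigma(s)$, so the functions $a_j$ have a fixed order there. Among the labels that occur, take one, $j$, with smallest $a_j$. Merge all steps between its first and last occurrences, these included, into a single *run* carrying the arc $\gamma_j$. If $j$ occurs infinitely often, the run extends to $s$.

At most two blocks of steps remain, and $j$ occurs in neither. Repeat the procedure in each block. It ends with fewer than $2^N$ runs.

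By the minimality of the label, $a_j(t)\le C\mu(t,r(t))$ throughout its run. At each endpoint $\tau\ne s$ of the run, the outermost step has its original label. So (13) holds for $|t-\tau|\le\theta r(\tau)/4$. On the run and on these neighbourhoods, Lemma 4.3(a) gives, for $t\neq s$,
$$
|(\gamma_j-P_s)_i^{(l)}(t)|\le C\,r(t)^{k_i-l}\mu(t,r(t)),\qquad0\le l\le k_i. \tag{14}
$$
Taking $l=k_i$ yields $|\gamma_j^{(k)}-c|\le Cg^*$. If $s$ is an endpoint of the run, the cases $l<k_i$ show that $J\gamma_j(t)\to Jq(s)$ as $t\to s$ within the run.

*Step 4: joining the arcs.* Let $a=\tau_0<\dots<\tau_L=b$ be the endpoints of all the runs. Their number is bounded. Let $r_l$ be the value of $r$ at $\tau_l$ for one of the adjacent runs. Step 1 gives
$$
r_l\le C(r_{l+1}+\tau_{l+1}-\tau_l).
$$
For a sufficiently small constant $\vartheta>0$, the intervals
$$
W_l=\tau_l+[\vartheta^{L-l+1}r_l,\ 2\vartheta^{L-l+1}r_l]
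$$
therefore satisfy $\max W_l<\min W_{l+1}$. If $r_l>0$, then $[\tau_l,\max W_l]$ also lies in the neighbourhoods where (13) and (14) hold for both adjacent arcs.

If $r_l=0$, the adjacent arcs have the limiting jet $Jq(\tau_l)$. We join them by setting $z(\tau_l)=q(\tau_l)$.

If $r_l>0$, then $|W_l|$ is comparable to $r_l$. By (13) and the triangle inequality, Lemma 4.4 applies on $W_l$ to the two arcs. We use $A=C\mu(\tau_l,r_l)$ and the polynomial $P_s$ of the first arc. The resulting transfer satisfies $|\omega^{(k)}(t)-c|\le Cg^*(t)$.

Let $z$ follow these arcs and transfers in order. It takes values in $X$, its jet is continuous, and it has the required end jets and pointwise bound. The Hardy–Littlewood theorem gives $z\in W^{k,p}$. Finally, $z$ is a concatenation of boundedly many members of fixed definable families, so it belongs to a fixed definable family. ∎

*Proof of Corollary 2.1.* Apply Theorem 2.2 on each interval where $c(\cdot)$ is constant, and use the Hardy–Littlewood theorem. By (O1), the members of $\mathcal Z$ lying in $Q$ have boundedly many switches. For the last assertion, step functions are dense in $L^p$ when $p<\infty$. ∎

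## 5 Proof of the main result

We use two facts from [8, Ch. 4, §§2 and 6].

**(I1)** Let $S$ be closed. Let $\Gamma$ have closed graph, nonempty compact convex values and linear growth. Suppose that $\min_{e\in\Gamma(x)}\langle\nu,e\rangle\le0$ for every $x\in S$ and every proximal normal $\nu$ to $S$ at $x$. Then from each point of $S$ there starts a trajectory of $\Gamma$ on $[0,\infty)$ that stays in $S$.

**(I2)** Let $\Phi$ be l.s.c. on an open set, and let $e$ be a continuous vector field there with unique integral curves. If $\langle\zeta,e(x)\rangle\le0$ whenever $\zeta\in\partial_P\Phi(x)$, then $\Phi$ is nonincreasing along these curves.

### 5.1 Weakly decreasing principle

This part is classical. A standard change of time handles the unbounded controls.

**Proposition 5.1.** *The function $v$ satisfies (5). If $\varphi\in\mathcal C$ satisfies (5), then $\varphi\ge v$.*

*Proof.* Let $\zeta\in\partial_Pv(x)$, and let $\psi$ be the quadratic function on the right of (3). Along an optimal trajectory, for small $t$,
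$$
0\ge\int_0^te^{-\lambda s}\ell(y,u)\,ds+e^{-\lambda t}\psi(y(t))-\psi(x)
\ge-\int_0^te^{-\lambda s}\big(\lambda\psi(y)+H(y,\nabla\psi(y))\big)\,ds.
$$
Dividing by $t$ and letting $t\downarrow0$ gives (5).

Now let $\varphi$ satisfy (5). Put
$$
U(x)=\{(\sigma,\sigma u):\ u\in\mathcal A,\ \sigma\ge0,\ \sigma\ell(x,u)\le1\}.
$$
Its elements $(\sigma,\varpi)$ satisfy $\sigma\le1$ and $c_\ell|\varpi|^p\le\sigma^{p-1}$. Hence $U$ has closed graph and compact values. The values are convex because $\ell$ is convex in $u$. Consider
$$
\Gamma(t,x,r)=\{(\sigma,\ \sigma f_0(x)+f_1(x)\varpi,\ \sigma\lambda r-1):(\sigma,\varpi)\in U(x)\},\qquad S=\mathbb R\times\operatorname{epi}\varphi.
$$
Up to scaling, a proximal normal to $S$ has one of two forms. If it is $(0,\zeta,0)$, the choice $\sigma=0$ verifies the condition in (I1). Otherwise it is $(0,\zeta,-1)$, with $r=\varphi(x)$ and $\zeta\in\partial_P\varphi(x)$. In that case take $u$ maximizing $H(x,\zeta)$ and $\sigma=1/\ell(x,u)$, and use (5).

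Let $\varphi(x_0)<\infty$. By (I1), there is a trajectory $(t(s),x(s),r(s))$ in $S$ starting at $(0,x_0,\varphi(x_0))$. Choose corresponding measurable $(\sigma,\varpi)$. Since $\frac d{ds}(e^{-\lambda t}r)=-e^{-\lambda t}$,
$$
\int_0^{s}e^{-\lambda t(s')}ds'\le\varphi(x_0)-e^{-\lambda t(s)}\inf\varphi.
$$
The right side is bounded. Therefore $t(s)\to\infty$, and $\int_0^\infty e^{-\lambda t(s)}ds\le\varphi(x_0)$.

Where $\sigma=0$ we have $\varpi=0$, so neither $t$ nor $x$ moves. Changing variables to $t$, with $u=\varpi/\sigma$ for almost every $t$, gives a trajectory of (1) in $\mathcal K$. Since $\sigma\ell\le1$, its cost is at most $\varphi(x_0)$. ∎

### 5.2 Strongly increasing principle

**Proposition 5.2.** *A strongly increasing $\varphi\in\mathcal C$ satisfies (6), and satisfies (7) for every incoming arc.*

*Proof.* Let $x\in\mathcal M_i$, $\zeta\in\partial_P\varphi_i(x)$ and $u\in\mathcal A_i(x)$. Keep $(w_F,\tilde w)$ constant and determine $w_{F^c}$ by (4). This gives a $C^1$ trajectory in $\mathcal M_i$ with $y(0)=x$, whose control is continuous and equals $u$ at time $0$. Combine (9) on $[-t,0]$ with (3), divide by $t$, and let $t\downarrow0$. We obtain
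$$
\lambda\varphi(x)-\langle\zeta,f(x,u)\rangle-\ell(x,u)\le0,
$$
which proves (6).

Given an incoming arc $\gamma$, take the trajectory with output $\gamma$, with $\tilde w=0$ and with $y(0)=(\xi,\eta)$. Inequality (9) gives $\limsup_{t\uparrow0}\varphi(y(t))\le\varphi(\xi,\eta)$, which implies (7). ∎

### 5.3 Characterization of the strongly increasing principle

**Proposition 5.3.** *If $\varphi\in\mathcal C$ satisfies (6) and (7), then it is strongly increasing.*

*Proof.* Let $(y,u)$ be a trajectory in $\mathcal K$ on $[a,b]$, with output $q$. We prove (9) in increasing generality.

*Step 1: $q([a,b])\subset M_i$.* After subdividing, we may work in one chart (4), with coordinates $x'=(\xi_F,\eta)$. Suppose first that $(w_F,\tilde w)$ is constant. In the chart, the dynamics is a locally Lipschitz field $f'(x')$, the cost is a continuous function $\ell'(x')$, and $\varphi$ becomes an l.s.c. function $\varphi'$.

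The chart is a linear projection. So each $\zeta'\in\partial_P\varphi'(x')$, completed by zeros, belongs to $\partial_P\varphi_i(x)$. By (6),
$$
\lambda\varphi'(x')-\langle\zeta',f'(x')\rangle-\ell'(x')\le0.
$$
Apply (I2) to $\Phi(t,x',r)=e^{-\lambda t}\varphi'(x')+r$ and the field $-(1,f',e^{-\lambda t}\ell')$. This gives (9).

Concatenation covers the case where $(w_F,\tilde w)$ is a step function. In general, approximate $(w_F,\tilde w)$ in $L^p$ by step functions with $\tilde w\in B$, and solve backward from $y(b)$ in the chart. The resulting trajectories eventually remain in the chart. By (4), their full controls converge to $u$ in $L^p$. Lemma 3.1 applies.

*Step 2: $q((a,b])\subset M_i$.* Apply Step 1 on $[a',b]$ and let $a'\downarrow a$, using lower semicontinuity.

*Step 3: $q$ is definable, $q((a,b))\subset M_i$ and $q(b)\notin M_i$.* Translate time so that $b=0$, and write $y(0)=(\xi,\eta)$. Near $0$, the curve $q$ is an incoming arc. It is equivalent to some $\gamma\in\mathcal E_i(\xi)$.

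Suppose first that $q=\gamma$ near $0$. By (7), there are $t_j\uparrow0$ and $\eta_j\to\eta$ with
$$
\liminf\varphi(J\gamma(t_j),\eta_j)\le\varphi(y(0)).
$$
Let $y_j$ be the trajectory with control $u$ that passes through $(J\gamma(t_j),\eta_j)$ at time $t_j$. Its output is still $q$. Step 2 applies on $[a,t_j]$, and Lemma 3.1 gives (9).

In general, apply Lemma 4.4 to $q$ and $\gamma$, with $X=M_i$, $W=[-2r,-r]$ and $P$ as in (10). By (10) and the equivalence of the arcs, we may take $A=A_r=o(r^{-1/p})$. Let $q_r$ follow $q$, then the transfer, then $\gamma$. It stays in $M_i$ on $(a,0)$, and
$$
\|q_r^{(k)}-q^{(k)}\|_{L^p}^p\le C\Big(rA_r^p+\int_{-2r}^0\big(|q^{(k)}|^p+|\gamma^{(k)}|^p\big)\Big)\longrightarrow0\qquad(r\to0).
$$
The trajectory with control $(q_r^{(k)},\tilde w)$ ending at $y(0)$ satisfies (9), by the case just treated. Lemma 3.1 gives (9) for $(y,u)$.

*Step 4: the general case.* A definable output has finitely many switches, so Steps 2 and 3 cover it by concatenation.

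For an arbitrary output $q$, Corollary 2.1 gives definable curves $z_j$ in $Q$, with the same end jets, such that $z_j^{(k)}\to q^{(k)}$ in $L^p$. The trajectory with control $(z_j^{(k)},\tilde w)$ ending at $y(b)$ has output $z_j$, and hence satisfies (9). A last application of Lemma 3.1 completes the proof. ∎

*Proof of Theorem 2.1.* By Propositions 3.1, 5.1 and 5.2, the function $v$ belongs to $\mathcal C$ and satisfies (5)–(7). Let $\varphi\in\mathcal C$. If it satisfies (5), then $\varphi\ge v$ by Proposition 5.1. If it satisfies (6) and (7), then $\varphi\le v$ by Propositions 5.3 and 3.2.

For the last assertion, let $v(x)<\infty$ and apply Lemma 3.2 to an optimal trajectory. Approximate the resulting output on $[0,T+1]$ by Corollary 2.1, keeping $\tilde w$ and the initial state $x$. Each approximation ends at a rest state. By Lemma 3.1, the costs and the final states converge. Continue each approximation with $u=0$. By (8), a sufficiently close approximation has total cost at most $v(x)+C\varepsilon$, and it has finitely many switches on $[0,\infty)$. ∎
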